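# SCALE INVARIANT ACCELERATION FOR CONVEX MIN-MAX PROBLEMS IN WHICH EACH FUNCTION HAS ITS OWN NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The maximum of $m$ convex functions is to be minimized over a compact convex set. Each function has an $L$-Lipschitz $p$-th derivative in its own known ellipsoidal seminorm, in which the set has diameter at most one. No relation between the seminorms is assumed. A scale invariant algorithm is given whose error after $k$ evaluations of every function is $O(L\ln(2m)/k^{p+1})$. A single Euclidean norm would cost a power of $m$ in place of the logarithm. For every fixed $p$, the best error that can be guaranteed in all dimensions is shown to be $L\min\{m,k\}^{(p-1)/2}k^{-(3p+1)/2}$, up to logarithmic factors. It is of exact order $L\min\{k,\ln m\}/k^{p+1}$ when $m\ge Ck^2$, and for $p=1$ already when $m\ge C\ln^2(2k)$. These bounds count evaluations only. Semi-infinite and maximum eigenvalue problems are also treated.

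## KEY WORDS

min-max problem, scale invariance, acceleration, variable metric, oracle complexity.

## 1. INTRODUCTION

This paper deals with the problem

$$\mathbf P:\quad \min_{x\in Q}\psi(x),\qquad \psi(x)\triangleq\max_{j\in\underline m}f^j(x),\tag{1.1}$$

where $Q\subset\mathbb R^n$ is nonempty, compact and convex, the $f^j$ are smooth and convex, and $\underline m\triangleq\{1,\dots,m\}$. We write $\hat x$ for a solution and $\hat\psi$ for the optimal value.

Polak, Mayne and Higgins [16] observed that min-max algorithms behave badly on poorly scaled design problems. Their remedy was to give every $f^j$ its own quadratic model. In the convex case this yields a method which is invariant under affine changes of variables and, under regularity assumptions, converges quadratically near a solution. The difficulty which they addressed is special to min-max problems. One badly scaled function can be preconditioned, but a change of variables which suits $f^1$ may ruin $f^2$. We ask how much this conflict of scales costs globally.

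To make the question precise, let each $f^j$ have its own seminorm $\|h\|_j=\langle h,H_jh\rangle^{1/2}$, normalized so that $Q$ has diameter at most one. Suppose that the $p$-th derivative of $f^j$ is $L$-Lipschitz in that seminorm. For instance, if $f^j$ depends on $x$ through a response $A_jx$, one may take $H_j$ proportional to $A_j^TA_j$. The constant $L$ does not depend on the coordinates. It is also unaffected by any disagreement among the $H_j$.

The accelerated methods for **P** that we know of measure all the functions in one norm. In [15, Section 2.3] the error $O(1/k^2)$ is obtained for $p=1$, and in [7] the error $O(1/k^3)$ is obtained for $p=2$, up to the cost of inner iterations; see [3] for methods with cheaper iterations. With the common norm $(\sum_j\|h\|_j^2)^{1/2}$ the diameter of $Q$ can be $\sqrt m$, and these bounds become $O(mL/k^2)$ and $O(m^{3/2}L/k^3)$. When the seminorms act on disjoint groups of variables and $Q$ is a product of balls, no Euclidean norm which dominates them gives a smaller diameter. The common norm $\max_j\|h\|_j$ keeps the diameter at one, but it includes the $\ell_\infty$ norm on a cube. In [8] it is shown that smoothness in that norm does not permit acceleration, so the affine invariant theory of [5] does not help. The contracting methods in [7] need no norm, but have only the rates $O(1/k)$ and $O(1/k^2)$. In [17] the linearization method [18] is preconditioned by $\sum_j\mu^jA_j^TA_j$, with $\mu$ a multiplier estimate, in order to improve its linear rate. For a single function and a Euclidean norm the optimal rate is $k^{-(3p+1)/2}$ [1, 11, 13].

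We determine the complexity of **P** in this setting. In one *round*, an algorithm may evaluate each function, with its derivatives, at one point of $Q$. Let $L\,E_p(k,m)$ be the least error that can be guaranteed after $k$ rounds in all dimensions, randomization being allowed. For all $p,k,m\ge1$ we prove

$$\frac{\min\{k,\,m/\ln(2mk)\}^{(p-1)/2}}{C_p\,k^{(3p+1)/2}}\le E_p(k,m)\le C_p\ln(2m)\,\frac{\min\{k,m\}^{(p-1)/2}}{k^{(3p+1)/2}}.\tag{1.2}$$

Here and below $C_p$ depends only on $p$, and $C$ is an absolute constant. If $p=1$ and $m\ge C\ln^2(2k)$, or if $p$ is arbitrary and $m\ge Ck^2$, we prove the sharper statement

$$\frac{\min\{k,\ln m\}}{C_p\,k^{p+1}}\le E_p(k,m)\le C_p\frac{\min\{k,\ln m\}}{k^{p+1}}.\tag{1.3}$$

Thus first order acceleration survives $m$ incompatible scalings at the price of a factor $\ln m$, instead of $m$, and this price is unavoidable. For second order methods the optimal exponent falls from $7/2$ to $3$ as $m$ grows to about $k$.

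The first algorithm combines the contraction scheme of [6] with a variable metric, in which the weight of each seminorm grows with the steps taken in that seminorm. For $p=1$ its subproblem is that of the linearization method. For $p=2$, if the hypotheses hold on all of $\mathbb R^n$, it is a convex quadratic min-max problem as in [16]. In both cases it is posed over $Q$. The update belongs to the multiplicative weights family [2]. Its closest relative is Sherman's regularizer for bilinear problems [19, 9], which weights quadratic forms by the dual variables. The second algorithm is faster when $p\ge2$ and $m<k$. Both algorithms need $L$ and the seminorms as data, and subproblems are assumed to be solved exactly. The lower bounds are proved in Section 6, and infinite families of functions are treated in the Appendix.

## 2. THE ALGORITHM (Any Number of Functions)

Non-Euclidean seminorms can be admitted at no cost. For $j\in\underline m$, let $\|\cdot\|_j$ be a seminorm, let $\omega^j$ be convex and continuously differentiable on a neighborhood of $Q$, and let

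$$D^j(x',x)\triangleq\omega^j(x')-\omega^j(x)-\langle\nabla\omega^j(x),x'-x\rangle.\tag{2.1}$$

In the *ellipsoidal case*, $\omega^j(x)=\|x\|_j^2=\langle x,H_jx\rangle$ with $H_j\succeq0$, so that $D^j(x',x)=\|x'-x\|_j^2$.

Let $r>0$ be a parameter; until Section 4 we take $r=1$. Let $K_p\triangleq3(p+1)^{p+1}$ and

$$\gamma_i\triangleq\frac{p+1}{i+p+1},\qquad c_i\triangleq\frac{K_pL\,r^{p-1}}{(i+1)(i+2)\cdots(i+p+1)}.\tag{2.2}$$

Then

$$\gamma_0=1,\qquad c_i=(1-\gamma_i)c_{i-1}\ \ (i\ge1),\qquad c_i\ge3L\gamma_i^{p+1}r^{p-1}.\tag{2.3}$$

The algorithm keeps two points $x_i,v_i\in Q$. Define

$$g_i^j(v)\triangleq f^j((1-\gamma_i)x_i+\gamma_iv)-(1-\gamma_i)f^j(x_i),\tag{2.4}$$

let $T_i^j$ be the Taylor polynomial of degree $p$ of $g_i^j$ at $v_i$, and let

$$\ell_i^j(v;u)\triangleq T_i^j(u)+\langle\nabla T_i^j(u),v-u\rangle-\tfrac12c_i\|u-v_i\|_j^2.\tag{2.5}$$

We approximate $g_i^j$ from below by the convex function

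$$\phi_i^j(v)\triangleq\begin{cases}T_i^j(v)&\text{if }p=1,\\ \max_{u\in Q}\ell_i^j(v;u)&\text{if }p\ge2.\end{cases}\tag{2.6}$$

In the ellipsoidal case with $p=2$ there is an explicit alternative. With $h=v-v_i$, $G=\nabla^2g_i^j(v_i)$, and $\dagger$ denoting the pseudoinverse, it is

$$\phi_i^j(v)\triangleq g_i^j(v_i)+\langle\nabla g_i^j(v_i),h\rangle+\tfrac12\langle h,G(G+c_iH_j)^\dagger Gh\rangle.\tag{2.7}$$

**Algorithm 2.1.**

**Data:** $x_0\in Q$, $L>0$.

**Step 0:** Set $i=0$, $v_0=x_0$, and $w_0^j=1/m$ for $j\in\underline m$.

**Step 1:** With $M_i\triangleq\max_j\phi_i^j$, compute

$$v_{i+1}\in\operatorname*{argmin}_{v\in Q}\Big\{M_i(v)+c_i\sum_{j=1}^mw_i^jD^j(v,v_i)\Big\}.\tag{2.8}$$

**Step 2:** Set $x_{i+1}=(1-\gamma_i)x_i+\gamma_iv_{i+1}$.

**Step 3:** For $j\in\underline m$, set $d_i^j=D^j(v_{i+1},v_i)$ and $w_{i+1}^j=(1+\tfrac12d_i^j)\,w_i^j$.

**Step 4:** Increase $i$ by one and return to Step 1. ■

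The first iteration needs one round. Every later iteration needs two: values at $x_i$, and derivatives at $(1-\gamma_i)x_i+\gamma_iv_i$. The analysis rests on two assumptions.

**Assumption 2.1:** For all $j\in\underline m$ and $x,x'\in Q$, $\ \|x'-x\|_j^2\le D^j(x',x)\le1$. ■

**Assumption 2.2:** Each $f^j$ is convex on $Q$ and $p$ times continuously differentiable near $Q$. For all $x,x'\in Q$ and $h_1,\dots,h_p\in\mathbb R^n$,

$$\big|(\nabla^pf^j(x')-\nabla^pf^j(x))[h_1,\dots,h_p]\big|\le L\|x'-x\|_j\|h_1\|_j\cdots\|h_p\|_j.\tag{2.9}$$

■

The main result of this section is that the error of each model is controlled by the step in that function's own seminorm.

**Lemma 2.1:** Suppose that $p\ge2$ and Assumption 2.2 holds. If $u,v\in Q$, $\|u-v_i\|_j\le r$ and $\|v-v_i\|_j\le r$, then

$$\ell_i^j(v;u)\le g_i^j(u)+\langle\nabla g_i^j(u),v-u\rangle\le g_i^j(v)\le\ell_i^j(v;v)+c_i\|v-v_i\|_j^2.\tag{2.10}$$

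**Proof:** The function $g_i^j$ satisfies (2.9) with the constant $L\gamma_i^{p+1}$. Let $a=\|u-v_i\|_j$, and note that $\|v-u\|_j\le2r$. By Taylor's theorem, the tangents of $T_i^j$ and $g_i^j$ at $u$ differ at $v$ by at most

$$L\gamma_i^{p+1}\Big(\frac{a^{p+1}}{(p+1)!}+\frac{2r\,a^p}{p!}\Big)\le\tfrac76L\gamma_i^{p+1}r^{p-1}a^2\le\tfrac12c_ia^2.$$

This gives the first inequality. The same estimate with $u=v$ gives the third. The second follows from convexity. ■

**Lemma 2.2:** Under Assumptions 2.1 and 2.2, the models (2.6) satisfy

$$\phi_i^j(v)\le g_i^j(v)\le\phi_i^j(v)+c_iD^j(v,v_i)\qquad\forall\,v\in Q.\tag{2.11}$$

The same is true of (2.7) if Assumption 2.2 holds with $\mathbb R^n$ in place of $Q$.

**Proof:** For $p=1$ we have $0\le g_i^j(v)-T_i^j(v)\le\frac12L\gamma_i^2\|v-v_i\|_j^2$. For $p\ge2$, apply Lemma 2.1 with $r=1$ and use $\phi_i^j(v)\ge\ell_i^j(v;v)$.

For (2.7), put $s=u-v_i$. Then

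$$\ell_i^j(v;u)=g_i^j(v_i)+\langle\nabla g_i^j(v_i),h\rangle+\langle Gs,h\rangle-\tfrac12\langle s,(G+c_iH_j)s\rangle.$$

Hence (2.7) equals $\max_{u\in\mathbb R^n}\ell_i^j(v;u)$, and a maximizer satisfies $G(h-s)=c_iH_js$. Taking the inner product with $h-s$ gives $\langle H_js,h-s\rangle\ge0$. Therefore $\|s\|_j\le\|h\|_j$, and the proof of Lemma 2.1 applies to this $u$. ■

**Theorem 2.3:** Let $A$ be an invertible affine map. Replace $f^j$, $\omega^j$, $Q$ by $f^j\circ A$, $\omega^j\circ A$, $A^{-1}(Q)$, and compose the seminorms with the linear part of $A$. Then Assumptions 2.1 and 2.2 are preserved, with the same $L$. A sequence $(x_i,v_i,w_i)$ is a run of Algorithm 2.1 for the new problem if and only if $(A(x_i),A(v_i),w_i)$ is a run for the old one.

**Proof:** Convex combinations, Taylor polynomials, tangents and the distances (2.1) all commute with affine substitutions. Hence the assumptions, the models, the objective in (2.8) and the numbers $d_i^j$ correspond under $A$. The claim follows by induction. ■

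## 3. RATE OF CONVERGENCE (Any Number of Functions)

With a single norm, the model errors are bounded at each iteration by their maximum over $j$. That would lead here to $\sum_i\max_jd_i^j$, which can be of order $k$. We shall instead add up the errors of each function separately. This leads to $\max_j\sum_id_i^j$, which the weights control.

**Theorem 3.1:** Under Assumptions 2.1 and 2.2, and with models as in Lemma 2.2, Algorithm 2.1 satisfies

$$\psi(x_k)-\hat\psi\le\frac{K_pL\,\big(2+\min\{k,\tfrac52\ln m\}\big)}{k^{p+1}}\qquad\forall\,k\ge1.\tag{3.1}$$

**Proof:** We begin with the three point inequality of [4]. Let $\Omega=c_i\sum_jw_i^j\omega^j$. Optimality in (2.8) and convexity of $M_i$ give

$$M_i(\hat x)-M_i(v_{i+1})+\langle\nabla\Omega(v_{i+1})-\nabla\Omega(v_i),\hat x-v_{i+1}\rangle\ge0.$$

By (2.1), this is the same as

$$M_i(v_{i+1})+c_i\sum_jw_i^j\big[D^j(v_{i+1},v_i)+D^j(\hat x,v_{i+1})\big]\le M_i(\hat x)+c_i\sum_jw_i^jD^j(\hat x,v_i).\tag{3.2}$$

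Convexity gives $g_i^j\le\gamma_if^j$ on $Q$, so $M_i(\hat x)\le\gamma_i\hat\psi$ by (2.11). Define

$$e_i\triangleq\frac{M_i(v_{i+1})-\gamma_i\hat\psi}{c_i},\qquad\Phi_i\triangleq\sum_jw_i^j\big[1+D^j(\hat x,v_i)\big].\tag{3.3}$$

The number $e_i$ may have either sign. Since $D^j\le1$, Step 3 and (3.2) yield

$$\Phi_{i+1}\le\sum_jw_i^j\big[1+D^j(\hat x,v_{i+1})+d_i^j\big]\le\Phi_i-e_i.\tag{3.4}$$

As $\Phi_0\le2$, it follows that

$$\sum_{i<k}e_i\le2-\Phi_k.\tag{3.5}$$

Now fix $j$. We have $d\le\frac52\ln(1+d/2)$ for $d\in[0,1]$, and $\frac52\ln t\le t$ for $t>0$. Since $w_k^j\le\Phi_k$,

$$\sum_{i<k}d_i^j\le\tfrac52\ln(mw_k^j)\le\tfrac52\ln m+\Phi_k.\tag{3.6}$$

This sum is also at most $k$.

By (2.11), $g_i^j(v_{i+1})\le M_i(v_{i+1})+c_id_i^j$. In view of (2.4), this reads

$$f^j(x_{i+1})-\hat\psi\le(1-\gamma_i)\big(f^j(x_i)-\hat\psi\big)+c_i(e_i+d_i^j).\tag{3.7}$$

Divide by $c_i$ and sum, using (2.3). Together with (3.5) and (3.6), this gives

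$$\frac{f^j(x_k)-\hat\psi}{c_{k-1}}\le\sum_{i<k}(e_i+d_i^j)\le2+\min\{k,\tfrac52\ln m\}.\tag{3.8}$$

Since $j$ is arbitrary and $c_{k-1}\le K_pL/k^{p+1}$, the proof is complete. ■

For unconstrained problems, both $Q$ and the seminorms can sometimes be read off from the Hessians at the starting point. The method is then scale invariant in exactly the sense of [16], with no metric supplied by the user. The next result uses a form of the Hessian stability condition of [10].

**Corollary 3.2:** Let the $f^j$ be nonnegative, convex and twice continuously differentiable on $\mathbb R^n$, with $\nabla^2f^j(x')\preceq K\nabla^2f^j(x)$ for all $j,x,x'$. Suppose that $\sum_j\nabla^2f^j(x_0)\succ0$ and $\psi(x_0)>0$. Apply Algorithm 2.1 with $p=1$ and

$$H_j=\frac{\nabla^2f^j(x_0)}{32K\psi(x_0)},\qquad Q=\{x\mid\|x-x_0\|_j\le\tfrac12\ \ \forall j\},\qquad L=32K^2\psi(x_0).$$

Then $\psi(x_k)-\min_{\mathbb R^n}\psi\le384K^2(2+\frac52\ln m)\,\psi(x_0)/k^2$.

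**Proof:** The set $Q$ is compact and Assumption 2.1 holds. Assumption 2.2 holds because $0\preceq\nabla^2f^j\preceq LH_j$. If $\psi(x)\le\psi(x_0)$, then $\nabla^2f^j\succeq32\psi(x_0)H_j$ gives

$$0\le f^j\big(\tfrac12(x+x_0)\big)\le\psi(x_0)-4\psi(x_0)\|x-x_0\|_j^2.$$

Hence $x\in Q$, and so the minimum over $Q$ is the minimum over $\mathbb R^n$. Now apply Theorem 3.1. ■

## 4. THE ALGORITHM (Few Functions)

Let $p\ge2$. The models of Section 2 lose accuracy because they must lie below the functions on all of $Q$. When $m<k$, it pays to use models which are valid only on

$$Z_i\triangleq\{v\in Q\mid\|v-v_i\|_j\le r\ \ \forall\,j\in\underline m\},\qquad r\triangleq\sqrt{m/k},\tag{4.1}$$

and to restore global validity by a second evaluation, as in the extragradient step of [13]. We also use a target level $\eta$, as in [12]. In this section and the next, $c_i$ and $\ell_i^j$ are formed with this value of $r$. For $u\in Z_i$, let

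$$\tilde M_i(v;u)\triangleq\max\Big\{\gamma_i\eta,\ \max_j\ell_i^j(v;u)\Big\},\tag{4.2}$$

$$\bar M_i(v;u)\triangleq\max\Big\{\gamma_i\eta,\ \max_j\big[g_i^j(u)+\langle\nabla g_i^j(u),v-u\rangle\big]\Big\},\tag{4.3}$$

and let $R_i(v)\triangleq c_i\sum_jw_i^jD^j(v,v_i)$.

**Algorithm 4.1.**

**Data:** $x_0\in Q$, $L>0$, $\eta\in\mathbb R$, an integer $k\ge1$.

**Step 0:** Set $i=0$, $v_0=x_0$, and $w_0^j=1/m$ for $j\in\underline m$.

**Step 1:** Find $u\in Z_i$ which minimizes $\tilde M_i(\cdot\,;u)+R_i(\cdot)$ over $Z_i$.

**Step 2:** Find $v_+$ which minimizes $\bar M_i(\cdot\,;u)+R_i(\cdot)$ over $Q$.

**Step 3:** If $v_+\notin Z_i$, replace $v_i$ by $v_+$ (a *null step*). Otherwise set

$$x_{i+1}=(1-\gamma_i)x_i+\gamma_iu,\quad v_{i+1}=v_+,\quad d_i^j=D^j(u,v_i),\quad w_{i+1}^j=(1+\tfrac12d_i^j)w_i^j,$$

and increase $i$ by one.

**Step 4:** Stop if $i=k$ or if Step 1 has been executed $2k$ times. Otherwise return to Step 1. ■

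The point in Step 1 exists by Kakutani's theorem. Indeed, the objective is jointly continuous and is convex in $v$, so its set of minimizers over $Z_i$ is nonempty and convex and has a closed graph as a function of $u$. Finding this point involves only the Taylor polynomials. Each pass needs two rounds, the second of which also supplies the values at $x_{i+1}$. The whole run therefore needs at most $4k$ rounds.

## 5. RATE OF CONVERGENCE (Few Functions)

We first analyze a run whose level is attainable, and then remove the need to know such a level.

**Theorem 5.1:** Suppose that $p\ge2$, that Assumptions 2.1 and 2.2 hold, and that $\eta\ge\hat\psi$. Then Algorithm 4.1 stops with $i=k$, and

$$\psi(x_k)\le\eta+K_pL\,(2+\tfrac52\ln m)\,\frac{m^{(p-1)/2}}{k^{(3p+1)/2}}.\tag{5.1}$$

**Proof:** Let $\Phi$ be the potential in (3.3), evaluated at the current $v_i$ and $w_i$. The weights never decrease, so $\Phi\ge1$. Initially $\Phi\le2$.

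Since $g_i^j(\hat x)\le\gamma_i\hat\psi\le\gamma_i\eta$, we have $\bar M_i(\hat x;u)=\gamma_i\eta$. The three point inequality for Step 2 therefore gives

$$\bar M_i(v_+;u)-\gamma_i\eta+R_i(v_+)\le c_i\sum_jw_i^j\big[D^j(\hat x,v_i)-D^j(\hat x,v_+)\big].\tag{5.2}$$

(i) Suppose that $v_+\notin Z_i$. Then $D^j(v_+,v_i)>r^2$ for some $j$, so $R_i(v_+)>c_ir^2/m=c_i/k$. As $\bar M_i\ge\gamma_i\eta$, (5.2) shows that the null step lowers $\Phi$ by more than $1/k$.

(ii) Suppose that $v_+\in Z_i$. By Lemma 2.1 and Step 1,

$$\bar M_i(v_+;u)+R_i(v_+)\ge\tilde M_i(v_+;u)+R_i(v_+)\ge\tilde M_i(u;u)+R_i(u).$$

Put $e_i=(\tilde M_i(u;u)-\gamma_i\eta)/c_i\ge0$. Then (5.2) yields

$$e_i+\sum_jw_i^j\big[d_i^j+D^j(\hat x,v_{i+1})\big]\le\sum_jw_i^jD^j(\hat x,v_i).$$

As in (3.4), the step lowers $\Phi$ by at least $e_i$. Moreover, the last inequality in (2.10) gives $g_i^j(u)\le\gamma_i\eta+c_i(e_i+d_i^j)$, which is (3.7) with $\eta$ in place of $\hat\psi$.

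Thus $\Phi$ never increases, and there are fewer than $k$ null steps. Hence the algorithm reaches $i=k$. Inequalities (3.5) and (3.6) hold as before, and so does (3.8) with $\eta$ in place of $\hat\psi$. Finally, $c_{k-1}\le K_pL(m/k)^{(p-1)/2}k^{-(p+1)}$. ■

**Corollary 5.2:** Suppose that $p\ge2$ and that Assumptions 2.1 and 2.2 hold. For $0<\varepsilon\le3K_p$, a point with error at most $\varepsilon L$ can be found, without knowledge of $\hat\psi$, in at most

$$C_p\big(m^{(p-1)/2}\ln(2m)/\varepsilon\big)^{2/(3p+1)}\tag{5.3}$$

rounds.

**Proof:** We maintain a point $\bar x$ and numbers $U,\Delta$ such that $U-\Delta\le\hat\psi\le\psi(\bar x)\le U$. By Theorem 3.1, one iteration of Algorithm 2.1 and one further round provide these with $\Delta=3K_pL$.

Run Algorithm 4.1 with $\eta=U-\Delta/2$ and the least $k$ for which the last term in (5.1) is at most $\Delta/4$. If it produces $x_k$ with $\psi(x_k)\le U-\Delta/4$, take this point as $\bar x$ and lower $U$ by $\Delta/4$. Otherwise $\hat\psi>\eta$, by Theorem 5.1. In both cases $\Delta$ can be replaced by $3\Delta/4$.

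Repeat until $\Delta\le\varepsilon L$. A run costs at most $C_p(m^{(p-1)/2}\ln(2m)L/\Delta)^{2/(3p+1)}$ rounds. These bounds form a geometric progression, whose sum is bounded by (5.3). ■

**Remark 5.3:** When the models (2.7) are available, the fixed point problem in Step 1 can be avoided. Let $u$ minimize the convex function $\max\{\gamma_i\eta,\max_j\phi_i^j\}+R_i$ over $Z_i$, and let $u^j$ maximize $\ell_i^j(u;\cdot)$ over $\mathbb R^n$. Then $\ell_i^j(\cdot\,;u^j)$ is the tangent of $\phi_i^j$ at $u$, so $u$ remains optimal when the models are replaced by these tangents. Also $\|u^j-v_i\|_j\le r$, by the proof of Lemma 2.2, and $\ell_i^j(u;u^j)\ge\ell_i^j(u;u)$. Hence the proof of Theorem 5.1 is unchanged if the $j$-th terms of (4.2) and (4.3) are formed at $u^j$. For general $p$ we claim nothing about the arithmetic cost of (2.6) or of Step 1. ■

## 6. LOWER BOUNDS

An algorithm is given $Q$, $L$, the seminorms and the $\omega^j$. In each round it chooses a point of $Q$ for each function. We allow it to learn that function on an arbitrarily small neighborhood of the point.

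**Definition 6.1:** $E_p(k,m)$ is the infimum of the numbers $\varepsilon$ with the following property. For all data satisfying Assumption 2.1, in any dimension, some randomized algorithm uses $k$ rounds and, on every problem satisfying Assumption 2.2, returns $x\in Q$ with $\psi(x)-\hat\psi\le\varepsilon L$ with probability at least $1/2$. ■

Our examples are ellipsoidal. Like those in [14, 20], they hide a random chain which can be discovered only one link per round. The new ingredient is the choice of seminorms. Each function will guard $\lambda$ stages of the chain, although each vertex of $Q$ is visible to its seminorm in at most one of them. Let

$$N\triangleq512\,mk^3,\qquad W\triangleq\lceil16\ln N\rceil.\tag{6.1}$$

**Proposition 6.1:** Let $\lambda,G$ be positive integers with $\lambda G\le k$ and $2^\lambda GW\le m$. Then

$$E_p(k,m)\ge\frac{\lambda}{C_p\,k^{p+1}}\Big(\frac{\lambda G}{k}\Big)^{(p-1)/2}.\tag{6.2}$$

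In addition, $E_p(k,m)\ge k^{-(3p+1)/2}/C_p$ for all $k,m\ge1$.

**Proof:** (i) *The set.* Let $B=\lfloor k/(\lambda G)\rfloor+1$, $T=\lambda GB$ and $\delta=1/(16T)$. Then $k<T\le2k$. Divide the times $1,\dots,T$ into $\lambda G$ *stages*, stage $s$ consisting of the $t$ with $(s-1)B<t\le sB$. Divide the stages into $G$ *groups* of $\lambda$ consecutive stages.

A *path* is a sequence $b=(b_0,\dots,b_T)$ with $b_0=1$ and $b_t\in\underline N$. Let $Q$ be the simplex of probability vectors $x=(x_b)$ on the set of paths. For a set $S$ of paths, write $x(S)=\sum_{b\in S}x_b$.

Choose maps $\chi_1,\dots,\chi_W:\underline N\to\{0,1\}$ such that any two distinct symbols are separated by at least $W/4$ of them. Such maps exist: by Hoeffding's inequality, random maps fail for a given pair with probability at most $e^{-W/8}\le N^{-2}$.

(ii) *The seminorms.* There is one index $j=(q,\alpha,\sigma)$ for each group $q$, each $\alpha\in\underline W$, and each assignment $\sigma$ of bits to the stages of group $q$. This uses $2^\lambda GW\le m$ indices. Any remaining functions and seminorms are zero.

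Let $s_j(b)$ be the first stage $s$ of group $q$ with $\chi_\alpha(b_{sB})\ne\sigma_s$, and let $s_j(b)=\infty$ if there is none. For $t$ in a stage $s$ of group $q$ and $i\in\underline N$, define the linear function

$$z_{t,i}^j(x)\triangleq x\big(\{b\mid s_j(b)=s,\ b_{t-1}=i\}\big).\tag{6.3}$$

Let $\|h\|_j^2\triangleq\sum_{t,i}z_{t,i}^j(h)^2/(2B)$. At a vertex of $Q$, the vector $z^j$ has at most $B$ ones and is otherwise zero. Hence Assumption 2.1 holds, and

$$z^j(x)\ge0,\qquad\sum_{t,i}z_{t,i}^j(x)\le B\qquad\forall\,x\in Q.\tag{6.4}$$

(iii) *The functions.* Fix a hidden path $a$. For $t$ in a stage $s$ of group $q$, let

$$y_t^j\triangleq\begin{cases}z_{t,a_{t-1}}^j-z_{t+1,a_t}^j&\text{if }t<sB,\\ z_{t,a_{t-1}}^j&\text{if }t=sB.\end{cases}\tag{6.5}$$

With $t$ running over the times of group $q$, define

$$f^j(x)\triangleq\kappa\sum_{t<Bs_j(a)}\big(y_t^j(x)-\delta\big)_+^{p+1},\qquad\kappa\triangleq\frac{L}{(p+1)!\,(8B)^{(p+1)/2}}.\tag{6.6}$$

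These functions are convex. Since $\sum_ty_t^j(h)^2\le8B\|h\|_j^2$, they satisfy (2.9) on all of $\mathbb R^n$. At the vertex $a$, every $y_t^j$ which occurs in (6.6) vanishes. Hence $\hat\psi=0$. Note that both the form of term $t$ in (6.6) and its presence are determined by $a_1,\dots,a_t$.

(iv) *A good point identifies $a_T$.* Suppose that $x\in Q$ and $x(\{b\mid b_T=a_T\})\le1/2$. Let $S_s$ be the set of paths which agree with $a$ at the times $0,B,\dots,(s-1)B$ but not at time $sB$. Then $\sum_sx(S_s)\ge1/2$.

For each $q$ and $\alpha$, consider the index $j$ with $\sigma_s=\chi_\alpha(a_{sB})$ for all stages $s$ of group $q$. Then $s_j(a)=\infty$, so all $\lambda B$ terms are present in (6.6). Within stage $s$, the functions (6.5) telescope:

$$\sum_{t\text{ in stage }s}y_t^j(x)=z^j_{(s-1)B+1,\,a_{(s-1)B}}(x)\ge x\big(\{b\in S_s\mid\chi_\alpha(b_{sB})\ne\chi_\alpha(a_{sB})\}\big).$$

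The average of the right side over $\alpha$ is at least $x(S_s)/4$. Hence the average of $y_t^j(x)$ over these $GW$ indices and their times is at least $1/(8T)=2\delta$. Since $\psi$ is at least the average of these $GW$ functions, Jensen's inequality gives

$$\psi(x)\ge\kappa\lambda B\,\delta^{p+1}.\tag{6.7}$$

(v) *No algorithm identifies $a_T$.* Choose $a_1,\dots,a_T$ independently and uniformly, and fix the random choices of the algorithm. The data of (i) and (ii) do not depend on $a$. Consider a fictitious run in which the queries of round $\rho$ are answered using only the terms $t\le\rho$ of (6.6). In this run the queries of round $\rho$ depend only on $a_1,\dots,a_{\rho-1}$, and the output depends only on $a_1,\dots,a_k$.

Call a query $x$ to $f^j$ in round $\rho$ *revealing* if $z_{t,a_{t-1}}^j(x)\ge\delta$ for some $t>\rho$. If a query is not revealing, then $y_t^j(x)<\delta$ for all $t>\rho$, so the omitted terms vanish near $x$. By induction on $\rho$, the true run coincides with the fictitious one unless the latter contains a revealing query.

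By (6.4), at most $B/\delta\le64k^2$ pairs $(t,i)$ satisfy $z_{t,i}^j(x)\ge\delta$. For $t>\rho$, the symbol $a_{t-1}$ is independent of the query. Hence the probability that some query is revealing is at most $km\cdot64k^2/N=1/8$. Since $T>k$, the fictitious output is independent of $a_T$. It therefore gives mass more than $1/2$ to $\{b\mid b_T=a_T\}$ with probability at most $1/N$.

Consequently the true output satisfies (6.7) with probability more than $3/4$. Averaging over the random choices of the algorithm, we find a fixed path $a$ for which this is so. Since $T\le2k$ and $B\le2k/(\lambda G)$, (6.2) follows.

(vi) *One function.* Take $B=T=k+1$ and $z_{t,i}(x)=x(\{b\mid b_{t-1}=i\})$ for $1\le t\le T+1$. Define the seminorm, $\delta$ and $\kappa$ as before. Use the single function $\kappa\sum_{t=1}^T(y_t-\delta)_+^{p+1}$, where $y_t=z_{t,a_{t-1}}-z_{t+1,a_t}$, and let the others be zero. Both assumptions hold, because $z_{1,i}$ is constant on $Q$. Again $\hat\psi=0$, and on $Q$ we have $\sum_ty_t(x)=1-x(\{b\mid b_T=a_T\})$. Hence (6.7) holds with $\lambda=1$ under the hypothesis of (iv), and (v) applies to the times $t\le T$. This proves the last assertion. ■

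**Theorem 6.2:** The bounds (1.2) hold for all $p,k,m\ge1$. The bounds (1.3) hold if $p=1$ and $m\ge C\ln^2(2k)$, and for every $p$ if $m\ge Ck^2$.

**Proof:** In $k$ rounds, Algorithm 2.1 performs $\lceil k/2\rceil$ iterations. Theorem 3.1 therefore gives the upper bound in (1.3), and also the upper bound in (1.2) when $p=1$ or $m\ge k$. In the remaining case, choose $\varepsilon$ so that (5.3) equals $k$ and apply Corollary 5.2. If this $\varepsilon$ exceeds $3K_p$, one iteration of Algorithm 2.1 suffices.

For the lower bound in (1.2), note that $W\le C\ln(2mk)$. If $m\ge2W$, apply Proposition 6.1 with $\lambda=1$ and $G=\min\{k,\lfloor m/(2W)\rfloor\}$. Otherwise $m/\ln(2mk)$ is bounded, and the last assertion of that proposition suffices.

Now take the constant $C$ in the statement sufficiently large. If $p=1$ and $m\ge C\ln^2(2k)$, then $W\le\sqrt m$, and we choose $G=1$ and $\lambda=\min\{k,\lfloor\frac12\log_2m\rfloor\}$. If $m\ge Ck^2$, then $k\le\sqrt m$ and $W\le m^{1/4}$, and we choose $\lambda=\min\{k,\lfloor\frac14\log_2m\rfloor\}$ and $G=\lfloor k/\lambda\rfloor$, so that $\lambda G\ge k/2$. In both cases $2^\lambda GW\le m$, and (6.2) gives the lower bound in (1.3). ■

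## APPENDIX

Design specifications often involve a continuum of functions, indexed by a frequency or by the unit vectors in an eigenvalue constraint. Both cases can be handled. In the first, only the weights need to be discretized.

**Theorem A.1:** Let $\psi=\sup_{y\in Y}f^y$ be finite on $Q$, and let Assumptions 2.1 and 2.2 hold for every $y\in Y$. Let $J\subset Y$ have $m$ elements, and suppose that for each $y$ there is a $j\in J$ with $D^y\le D^j+1/k$ on $Q\times Q$. Run Algorithm 2.1 with $M_i=\sup_{y\in Y}\phi_i^y$ and with weights only for $j\in J$. Then

$$\psi(x_k)-\hat\psi\le K_pL\,(3+\tfrac52\ln m)/k^{p+1}.\tag{A.1}$$

If $Y=[0,1]^s$ and $D^y(x',x)$ is $\Lambda$-Lipschitz in $y$ in the maximum norm for all $x,x'\in Q$, one can take $\ln m\le s\ln(1+\Lambda k)$.

**Proof:** The functions $\psi$ and $M_i$ are finite, convex and lower semicontinuous on $Q$, so the required minimizers exist. Inequalities (3.2)–(3.6) are unchanged. Inequality (3.7) holds for $f^y$ with $d_i^j+1/k$ in place of $d_i^j$, which adds one to the right side of (3.8). For the last claim, take a uniform grid. ■

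For the largest eigenvalue of an $m\times m$ matrix, a grid on the unit sphere would cost a factor of order $m$. Matrix weights reduce this to $\ln^2m$.

**Assumption A.1:** The map $F$ is continuously differentiable near $Q$, with values in the symmetric $m\times m$ matrices. The map $H$ is homogeneous quadratic, with positive semidefinite values. For all $x,x+h\in Q$,

$$0\preceq F(x+h)-F(x)-F'(x)h\preceq\tfrac12L\,H(h),\qquad H(h)\preceq I.\tag{A.2}$$

■

Let $\psi(x)=\lambda_{\max}(F(x))$ and $p=1$. With $y_i=(1-\gamma_i)x_i+\gamma_iv_i$, use in Algorithm 2.1 the model

$$M_i(v)=\lambda_{\max}\big(F(y_i)+\gamma_iF'(y_i)(v-v_i)-(1-\gamma_i)F(x_i)\big).$$

Replace the sum in (2.8) by $\frac1m\operatorname{tr}(V_iH(v-v_i))$, where

$$V_0=I,\qquad V_{i+1}=V_i+\tfrac12V_i^{1/2}D_iV_i^{1/2},\qquad D_i=H(v_{i+1}-v_i).\tag{A.3}$$

**Theorem A.2:** Under Assumption A.1, this algorithm satisfies $\psi(x_k)-\hat\psi\le12L(4+\ln m)^2/k^2$ for all $k\ge1$.

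**Proof:** By (A.2), $\langle u,F(\cdot)u\rangle$ is convex on $Q$ for every $u$, so $M_i(\hat x)\le\gamma_i\hat\psi$. Define $e_i$ as in (3.3), and let $\Phi_i=\frac1m\operatorname{tr}\big(V_i[I+H(\hat x-v_i)]\big)$. Then $\Phi_i\ge1$ and $\Phi_0\le2$. The matrix $P_i=V_{i+1}-V_i$ is positive semidefinite, so

$$\operatorname{tr}\big(P_i[I+H(\hat x-v_{i+1})]\big)\le2\operatorname{tr}P_i=\operatorname{tr}(V_iD_i).$$

The three point inequality now gives $\Phi_{i+1}\le\Phi_i-e_i$, as in (3.4). For a unit vector $u$, the argument leading to (3.8) then gives

$$\langle u,F(x_k)u\rangle-\hat\psi\le c_{k-1}\Big(2-\Phi_k+\sum_{i<k}\langle u,D_iu\rangle\Big).\tag{A.4}$$

It remains to bound the sum. Let $\kappa=m\Phi_k$, so that $I\preceq V_k\preceq\kappa I$. For $s>0$ we have $0\preceq P_i\preceq\frac12(V_i+sI)$. Since $t/(1+t)\ge2t/3$ on $[0,\frac12]$, it follows that

$$(V_i+sI)^{-1}P_i(V_i+sI)^{-1}\preceq\tfrac32\big[(V_i+sI)^{-1}-(V_{i+1}+sI)^{-1}\big].$$

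Summing over $i$, and writing $|\cdot|$ for the Euclidean norm, we obtain

$$\sum_{i<k}\big|P_i^{1/2}(V_i+sI)^{-1}u\big|^2\le\tfrac32\Big(\frac1{1+s}-\frac1{\kappa+s}\Big)\le\tfrac32\min\Big\{1,\frac1s,\frac\kappa{s^2}\Big\}.$$

Now $\langle u,D_iu\rangle=2|P_i^{1/2}V_i^{-1/2}u|^2$ and $V_i^{-1/2}=\frac1\pi\int_0^\infty s^{-1/2}(V_i+sI)^{-1}ds$. By Minkowski's inequality,

$$\Big(\sum_{i<k}\langle u,D_iu\rangle\Big)^{1/2}\le\frac{\sqrt3}\pi\int_0^\infty s^{-1/2}\min\Big\{1,\frac1s,\frac\kappa{s^2}\Big\}^{1/2}ds=\frac{\sqrt3}\pi(4+\ln\kappa).$$

Since $\ln^2t\le t$ for $t\ge1$, the sum is at most $\frac23(4+\ln m)^2+\frac23\Phi_k$. The bracket in (A.4) is therefore at most $(4+\ln m)^2$. As $c_{k-1}\le12L/k^2$ and $u$ is arbitrary, the theorem follows. ■

We do not know whether the second logarithmic factor in Theorem A.2 is necessary.
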